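# An Exact Criterion for Structural Output Controllability of Scalar-Coupled Higher-Order Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an input-accessible network whose nodes are replaced by higher-order linear subsystems, each with a freely chosen scalar output. Suppose that neighbors exchange only these outputs. We give an exact graph-theoretic formula, computable in polynomial time, for the generic number of controllable node outputs. Each node may have free dynamics or prescribed controllable dynamics, provided that the prescribed characteristic polynomials are powers of one polynomial. It follows that heterogeneous internal dynamics is never needed, and that the least order of identical subsystems is a density of the graph, rounded up. In the same model we determine this order within one for arbitrary target sets. We also determine the least number of nodes to modify, exactly for unrestricted order and within a factor of three for bounded order. When neighbors exchange their whole states, we give necessary conditions, for identical and for heterogeneous subsystems, that become sufficient once the orders are at most doubled.

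**Index Terms.** Linear network systems, structural output controllability, target controllability, higher-order dynamics

## I. Introduction

In a large network of dynamical units, the interconnection graph is usually known better than the weights. Structural controllability asks what the graph alone determines. For first-order nodes the answer is classical: the generic dimension of the controllable subspace is given by the largest cover with disjoint stems and cycles [1], [2]. This theory underlies much of the work on controlling complex networks [3].

When a node has several internal states, one often needs to steer only its output. Structural output controllability is much less understood. Murota and Poljak bounded the generic rank of the output controllability matrix from both sides, but their bounds need not meet [4], [5]. To our knowledge, no graph characterization is available even for a set of target nodes in a first-order network (see [6] for a survey).

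Peruzzo, Baggio and Ticozzi [7] proposed to repair an uncontrollable network by replacing some nodes with higher-order subsystems, keeping the graph fixed and controlling one output per node. They showed that zero internal dynamics suffices for one class of graphs (X-networks) and fails for another (Y-networks). For the latter they used heterogeneous subsystems and verified two families of examples. Their work raises three questions:

- Which replacements succeed?
- When is heterogeneity needed?
- How few nodes must be modified? This one is explicitly left open in [7].

In this work we study these questions on arbitrary input-accessible graphs. Our exact results concern *scalar links*, where each edge carries the output of its tail, as in the original network. Let $d(R)$ be the generic controllable dimension of the first-order subnetwork on a node set $R$, driven by the nodes outside $R$.

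1. With scalar links, the network is structurally output controllable if and only if every subnetwork $R$ has a stem-and-cycle cover of total order at least $|R|$ (Theorem 2). This holds for any mixture of unmodified nodes, integrator chains and heterogeneous nodes, and also for identical controllable subsystems.
2. With scalar links, identical controllable subsystems of order $r$ succeed if and only if $r\ge\max_R |R|/d(R)$ (Corollary 1). For an arbitrary target set, the analogous density gives the least order within one (Theorem 3). In particular, the necessary linking condition of [4] becomes sufficient when the nodes are replaced by double integrators (Corollary 2).
3. With scalar links, the least number of modified nodes is the number of nodes missed by a maximum matching. For heterogeneous nodes of bounded order, we find a placement within a factor of three of the optimum (Theorem 4).
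4. For the unrestricted *matrix links* of [7], we obtain conditions that are necessary at given orders and sufficient at no more than twice those orders (Theorem 5). We do not obtain an exact criterion in that case.

The main step is a rigidity property. Generically, a linear dependence among the outputs determines the zeros of the nodes on a cover up to finitely many choices. Since these zeros are free, the dependence must have more coefficients than there are zeros.

Besides [7], the closest works are the following. Graph conditions for target control of first-order networks are known for trees [8], for undirected graphs [9], and for the stronger functional notion [10]. Networks of higher-order subsystems are studied in [11]–[13], for state controllability. The target conditions of [14] concern given numerical matrices, and [15] introduces a weaker, network-respecting notion.

Sec. II introduces the models. Sec. III proves an upper bound on the generic rank and states the key lower bound, whose proof is in the Appendix. Sec. IV contains the main results, and Sec. V concludes.

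**Notation.** For $q=(q_i)$ and a set $X$, we write $q(X)=\sum_{i\in X}q_i$. We abbreviate $X\cup\{i\}$ and $X\setminus\{i\}$ as $X+i$ and $X-i$. The matrix $J_r$ is the $r\times r$ upper nilpotent Jordan block, and $\mathbf e_r$ is the last unit vector of $\mathbb R^r$. A *transversal* of a square matrix is a set of nonzero entries, one in each row and column.

## II. Models and problem

### A. Networks of first-order systems

Let $G=(V\cup U,E)$ be a directed graph without self-loops, with $n$ state nodes $V$ and input nodes $U$. No edge enters $U$. The original network is

$$\dot x_i=\sum_{(j,i)\in E}w_{ij}x_j,\qquad i\in V,$$

where $x_j=u_j$ for $j\in U$ and the weights are free. We set $w_{ij}=0$ if $(j,i)\notin E$.

Throughout, $G$ is *input-accessible*: every state node is the end of a *stem*, that is, a path starting in $U$. Without this property no extension is output controllable [7, Lemma 1].

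### B. Extended systems with matrix and scalar links

As in [7], we replace node $i$ by a subsystem of order $r_i\ge1$:

$$\dot x_i=a_ix_i+\sum_{(j,i)\in E}a_{ij}x_j,\qquad y_i=c_ix_i\in\mathbb R. \tag{1}$$

The rows $c_i$ are free, and we write $\mathbf r=(r_i)$. The system has **matrix links** if the blocks $a_{ij}$ are free. It has **scalar links** if it is of the special form

$$\dot x_i=a_ix_i+b_i\sum_{(j,i)\in E}w_{ij}y_j,\qquad y_i=c_ix_i, \tag{2}$$

with free weights $w_{ij}$ and $y_j=u_j$ for $j\in U$.

On a set $H\subseteq V$ of *heterogeneous* nodes, $a_i$ and $b_i$ are free. Elsewhere they are prescribed. For scalar links we always assume the following.

**Assumption 1.** The prescribed pairs $(a_i,b_i)$ are controllable, and their characteristic polynomials are powers of one monic polynomial $\chi$.

There are two main cases. In the first, the prescribed nodes are integrator chains $(J_{r_i},\mathbf e_{r_i})$ of arbitrary lengths, an unmodified node being a chain of length one. In the second, all nodes have the same pair $(a,b)$, and we call the subsystems *identical*. If all nodes in (2) are integrator chains, we speak of an *integrator network*. We also use integrator networks on graphs with self-loops.

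For a target set $T\subseteq V$, let $\rho(T)$ be the largest rank, over all real values of the free parameters, of the rows indexed by $T$ in the output controllability matrix $C[B\ AB\ A^2B\ \cdots]$. This rank is attained generically. The set $T$ is *structurally output controllable* if $\rho(T)=|T|$. The system is so called if this holds for $T=V$, which is the case studied in [7].

**Remark 1.** The homogeneous subsystems of [7] have $a_i=0$. Our identical subsystems share a possibly nonzero matrix $a$. In both settings the rows $c_i$ vary from node to node.

## III. Structural output controllability analysis

### A. Covers of subnetworks

In this subsection self-loops are allowed.

**Definition 1.** A *cover* of $R\subseteq V$ is a set $P\subseteq R$ with an injective map $\pi:P\to P\cup\big((V\cup U)\setminus R\big)$ such that $(\pi(i),i)$ is an edge for every $i\in P$. For nonnegative integer weights $q$, let $d_q(R)$ be the maximum of $q(P)$ over all covers of $R$. For unit weights we write $d(R)$.

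Thus a cover consists of disjoint cycles in $R$ and stems of the subnetwork $R$, with all nodes outside $R$ acting as inputs. The following classical result explains the meaning of $d$.

**Theorem 1** (Hosoe [2]). *The generic dimension of the controllable subspace of an input-accessible first-order network is $d(V)$.*

An *assignment* of $R$ is an injective map $\sigma:R\to V\cup U$ in which each $i$ either uses an edge $(\sigma(i),i)$ and earns $q_i$, or has $\sigma(i)=i$ and earns nothing. The nodes that use edges form a cover. Conversely, a cover becomes an assignment if we set $\pi(i)=i$ on $R\setminus P$. Hence $d_q(R)$ is computed by weighted bipartite matching. The second part of the next lemma is a known property of the assignment problem [16].

**Lemma 1.** *The following hold.*

1. *$d_q(R+i)\le d_q(R)+q_i$.*
2. *The function $d_q$ is submodular.*

*Proof.* Deleting $i$ from a cover of $R+i$ leaves a cover of $R$ when $i\notin R$. This proves 1).

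For 2), superpose optimal assignments of $R\cup R'$ and $R\cap R'$ as bipartite matchings, with their domains on the left. The components are alternating paths and even cycles. The left nodes of degree one are those in exactly one of $R,R'$, and their edges come from the first assignment. By parity, no path has two such ends.

We can therefore color the edges alternately red and blue, with red at $R\setminus R'$ and blue at $R'\setminus R$. The two colors give assignments of $R$ and $R'$ with the same total earnings. ∎

Since submodular functions can be minimized in polynomial time [17], all conditions below that range over node sets can be checked in time polynomial in the size of the graph involved.

Let $G_H$ be $G$ with a self-loop at every node of $H$, and let $d_q^H$ be the function $d_q$ of $G_H$.

A *lift* of a graph replaces each state node $i$ by copies $i^1,\dots,i^{r_i}$ and keeps one copy of each input. It joins every copy of $j$ to every copy of $i$ whenever $(j,i)$ is an edge. Let $G^{(r)}$ be the lift of $G$ with all $r_i=r$. We define $d^{(r)}(R)$ as the largest number of first copies in a cover of the set of all copies of $R$ in $G^{(r)}$.

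### B. Bounds on the generic rank

The upper bound applies the dimension count of [7, Lemma 2] to every subnetwork.

**Proposition 1.** *Let $R,T\subseteq V$.*

1. *With scalar links, $\rho(T)\le|T\setminus R|+d^H_{\mathbf r}(R)$.*
2. *With matrix links and $a_i=a\in\mathbb R^{r\times r}$ for all $i$, $\rho(T)\le|T\setminus R|+r\,d^{(r)}(R)$.*

*Proof.* Let $(A_R,B_R)$ describe the subnetwork $R$, with the signals entering it regarded as inputs. Starting from rest, the states in $R$ stay in the controllable subspace of this pair, so it suffices to bound its dimension. By the Kalman decomposition and the PBH test, this dimension is $\mathbf r(R)$ minus the degree of the greatest common divisor of the maximal minors of $[sI-A_R\ \ B_R]$.

Write each row as an internal part, coming from $sI-a_i$, plus a coupling part. Expand a maximal minor by multilinearity in the rows. In a nonzero term, let $k_i$ be the number of coupling rows of node $i$, and let $P=\{i\in R:k_i\ge1\}$.

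The rows of a node in $R\setminus P$ are supported on its own columns. The term is therefore $\prod_{i\in R\setminus P}\det(sI-a_i)$ times a determinant in the remaining rows and columns. Fix a transversal of that determinant. The internal rows of $i\in P$ occupy $r_i-k_i$ columns of node $i$, so coupling rows occupy at most $k_i$ of them.

For 1), first apply constant invertible row and column operations inside each node, so that only its first row and first column contain coupling entries. This is possible because the couplings are $b_iw_{ij}c_j$. It preserves the greatest common divisor, and it changes $\det(sI-a_i)$ only by a constant factor.

Now $k_i=1$ on $P$, and the transversal makes $P$ a cover of $R$ in $G$. Thus $P\cup(H\cap R)$ is a cover in $G_H$. By Assumption 1, every term is divisible by a power of $\chi$ of degree at least $\mathbf r(R)-d^H_{\mathbf r}(R)$, and so is the greatest common divisor.

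For 2), label the coupling rows of node $i$ as $i^1,\dots,i^{k_i}$. Label the columns of node $j$ occupied by coupling rows as $j^1,j^2,\dots$. The transversal becomes a cover in $G^{(r)}$ that contains $i^1$ for every $i\in P$. Hence $|P|\le d^{(r)}(R)$, and every term is divisible by $\det(sI-a)^{|R|-d^{(r)}(R)}$. ∎

For lower bounds, it is enough to consider nilpotent internal dynamics. Recall that a matrix is *cyclic* if it is similar to a companion matrix.

**Lemma 2.** *The following hold.*

1. *With scalar links, $\rho(T)$ is at least its value for the integrator network on $G_H$ with the same orders.*
2. *With matrix links, $\rho(T)$ for a common cyclic matrix $a$ is at least its value for any common nilpotent matrix of the same size.*

*Proof.* The value $\rho(T)$ is unchanged by a change of basis at each node. It is also unchanged if all prescribed $a_i$ are multiplied by $\varepsilon\ne0$, since the free parameters absorb a rescaling of time. Moreover, rank cannot increase in a limit.

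The controllable canonical form of $(\varepsilon a_i,b_i)$ tends to $(J_{r_i},\mathbf e_{r_i})$ as $\varepsilon\to0$. A heterogeneous node realizes an integrator chain with a self-loop by taking $b_i=\mathbf e_{r_i}$ and $a_i=J_{r_i}+b_iw_{ii}c_i$. This proves 1).

For 2), the same limit reaches $J_r$. Every nilpotent matrix is in turn a limit of matrices similar to $J_r$, obtained by perturbing the superdiagonal of its Jordan form. ∎

The next result is the core of the paper. It is proved in the Appendix.

**Proposition 2.** *Consider an integrator network on an input-accessible graph, possibly with self-loops, and let $T\subseteq V$. There is a set $R\subseteq V$ such that:*

*(a) every cover $P$ of $R$ satisfies*
$$|T|-\rho(T)\le|T\cap R|-\sum_{i\in P}(r_i-1);$$

*(b) every cover $P$ of $R$ with $\mathbf r(P)=d_{\mathbf r}(R)$ satisfies*
$$|T|-\rho(T)\le|(T\cap R)\setminus P|-\sum_{i\in P}(r_i-1).$$

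## IV. What higher-order local dynamics can achieve

### A. A characterization of structurally output controllable extensions

**Theorem 2.** *Consider the system (2) with scalar links, under Assumption 1. Then*

$$\rho(V)=\min_{R\subseteq V}\big(n-|R|+d^H_{\mathbf r}(R)\big). \tag{3}$$

*In particular, the system is structurally output controllable if and only if $d^H_{\mathbf r}(R)\ge|R|$ for every $R\subseteq V$. The value (3) is computable in polynomial time.*

*Proof.* Proposition 1 gives "$\le$". For "$\ge$", Lemma 2 lets us consider the integrator network on $G_H$. Take the set $R$ of Proposition 2 for $T=V$, and a cover $P$ of maximum weight. Part (b) gives

$$n-\rho(V)\le|R\setminus P|+|P|-\mathbf r(P)=|R|-d^H_{\mathbf r}(R).$$

The last claim follows from Lemma 1. ∎

If no node is modified, Lemma 1 shows that the minimum is attained at $R=V$, and (3) reduces to Theorem 1.

### B. Making networks output controllable with identical subsystems

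By input accessibility, $d(R)\ge1$ for every nonempty $R$. For a nonempty target set, define

$$\omega(T)=\left\lceil\max_{\emptyset\ne R\subseteq V}\frac{|T\cap R|}{d(R)}\right\rceil\le|T|.$$

For identical subsystems of order $r$ we have $d_{\mathbf r}=r\,d$, so Theorem 2 gives the following.

**Corollary 1.** *Let all nodes have the same controllable pair $(a,b)$ of order $r$, with scalar links. The system is structurally output controllable if and only if $r\ge\omega(V)$.*

Thus every input-accessible network can be repaired without heterogeneous internal dynamics, and the answer depends on $(a,b)$ only through its order. The impossibility result for Y-networks [7, Proposition 2] is specific to the trivial internal dynamics assumed there.

We next allow arbitrary targets. Let $\Lambda_r(T)=\min_R\big(|T\setminus R|+r\,d(R)\big)$.

**Theorem 3.** *In the setting of Corollary 1, every nonempty $T\subseteq V$ satisfies*

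$$\Lambda_{r-1}(T)\le\rho(T)\le\Lambda_r(T).$$

*Hence $T$ is structurally output controllable if $r>\omega(T)$, and is not if $r<\omega(T)$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, use Lemma 2 and Proposition 2(a) with a cover of size $d(R)$. Finally, $\Lambda_r(T)=|T|$ exactly when $r\ge\omega(T)$. ∎

**Remark 2.** Both outcomes occur at $r=\omega(T)$. By Corollary 1, this order succeeds for $T=V$.

For the other outcome, attach $2r$ disjoint two-node paths to one input, and let $T$ be their ends. A cover of $R$ can contain all targets in $R$ whose predecessor is outside $R$, together with one whole path if $R$ contains any. Since also $d(V)=2$, we get $\omega(T)=r$. At order $r$, the $2r$ target transfer functions have denominator $\det(sI-a)^2$ and numerators of degree at most $2r-2$. They are therefore linearly dependent.

Call $T$ *linkable* if each target is the end of a walk from an input such that, for every $t$, no two walks are at the same node $t$ steps before their ends. This is the linking condition in the dynamic graph. For first-order nodes it is necessary for structural output controllability, but not sufficient [4], [5].

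**Corollary 2.** *A linkable set is structurally output controllable for identical controllable subsystems of any order $r\ge2$ with scalar links.*

*Proof.* By Theorem 3, it suffices to show $|T\cap R|\le d(R)$ for every $R$. Duality for the assignment problem [17] gives integers $g_i$ for $i\in R$ and $f_j\ge0$ for $j\in V\cup U$, with total sum $d(R)$, such that

$$g_i+f_i\ge0,\qquad g_i+f_j\ge1\quad\text{for }(j,i)\in E,\ i\in R.$$

Mark the pairs $(j,t)$ with $1-g_j\le t\le f_j$ if $j\in R$, and with $1\le t\le f_j$ if $j\notin R$. Exactly $d(R)$ pairs are marked.

Read the walk of a target in $R$ backwards as $v_0,v_1,\dots$. The inequality $t\le f_{v_t}$ holds at $t=0$. If it holds at $t$, with $v_t\in R$ and $(v_t,t)$ unmarked, then $t+1\le1-g_{v_t}\le f_{v_{t+1}}$. So the walk meets a marked pair, at the latest when it leaves $R$. Different walks meet different pairs. ∎

### C. Minimizing the number of modified subsystems

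We now leave the unmodified nodes as first-order integrators. Let $\delta=n-d(V)$. By [7, Lemma 3], this is the least number of first-order heterogeneous nodes that repair the network.

A *matching* gives distinct in-neighbors in $V\cup U$ to some of the state nodes. Let $\mu$ be the number of state nodes left unmatched by a maximum matching.

**Theorem 4.** *With scalar links, the following hold.*

1. *If the orders are unrestricted, the least number of nodes to modify for structural output controllability is $\mu$. It is attained by integrator chains of order $n$.*
2. *For $r\ge2$, the least number $S_r$ of heterogeneous nodes of order at most $r$ satisfies*
$$\max\Big\{\mu,\frac{\delta}{r}\Big\}\le S_r\le\mu+\frac{\delta}{r-1}.$$
*A placement meeting the upper bound, hence with at most $3S_r$ nodes, can be found in polynomial time.*

*Proof.* For the lower bounds, we may regard all modified nodes as heterogeneous. Theorem 2 with $R=V\setminus H$ shows that all of $V\setminus H$ can be matched, so $|H|\ge\mu$. With $R=V$ it gives $n\le d(V)+r|H|$.

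For 1), put chains of order $n$ at the unmatched nodes. A set $R$ that avoids them is a cover of itself. If $R$ contains one of them, take a stem to that node. Its final segment inside $R$ is a cover of weight at least $n$. Theorem 2 applies.

For the upper bound in 2), give order $r$ to all nodes of $H$, and set

$$\psi_H(R)=|R|-d(R)-(r-1)|H\cap R|,\qquad \Psi_H(X)=\max_{R\subseteq X}\psi_H(R).$$

Adding self-loops to a largest cover gives $d^H_{\mathbf r}(R)\ge d(R)+(r-1)|H\cap R|$. So it suffices to achieve $\Psi_H(V)=0$. By Lemma 1, $\Psi_\emptyset(V)=\delta$ and $\psi_H$ is supermodular. Taking unions and intersections of maximizers shows that $\Psi_H$ is supermodular too.

*Step 1.* Start with $H=\emptyset$. Add nodes to $H$ as long as some addition lowers $\Psi_H(V)$ by $r-1$. Since $\Psi_H\ge0$, at most $\delta/(r-1)$ nodes are added.

At the end, let $i\notin H$. A maximizer of $\psi_{H+i}$ has value above $\Psi_H(V)-(r-1)$, so it avoids $i$. Hence $\Psi_H(V)-\Psi_H(V-i)<r-1$. By supermodularity,

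$$\Psi_H(X)-\Psi_H(X-i)<r-1\qquad\text{for all }X\subseteq V,\ i\in X\setminus H. \tag{4}$$

*Step 2.* A maximum matching splits $V$ into stems, cycles, and $\mu$ paths that start at unmatched nodes. Let $M$ contain the first node outside $H$ on each of these $\mu$ paths, when there is one.

Suppose $R$ avoids $M$. Delete from $R$ the maximal initial segments of these paths that lie in $H$. The matching makes the remainder a cover of $R$, so $\psi_H(R)\le0$. Thus $\Psi_H(V\setminus M)=0$.

For arbitrary $R$, removing the nodes of $M$ one at a time and using (4) gives $\psi_H(R)\le(r-1)|M\cap R|$. Hence $H\cup M$ is the required placement. Both steps use only matchings and submodular minimization. ∎

With scalar links, the largest saving over first-order heterogeneity, measured by the index $\Delta$ of [7], is therefore exactly $\delta-\mu$. We illustrate the results on the two Y-networks studied there.

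*1) Case study I. Binary tree network.* Let the tree have height $h\ge1$, with the input at the root. Group the components of $R$ by the outside node that feeds them. A group whose longest path has $k$ nodes contributes $k$ to $d(R)$.

If a state node feeds the group, then $k\le h$ and the group has at most $2^{k+1}-2$ nodes. If the input feeds it, then $k\le h+1$ and it has at most $2^k-1$ nodes. The ratio $|R|/d(R)$ is thus largest when $R$ omits only the root, and

$$\omega(V)=\left\lceil (2^{h+1}-2)/h\right\rceil.$$

Also $\mu=2^h-1$. No scalar-link design, of any order, modifies fewer nodes than the matrix-link design of [7].

*2) Case study II. Single bifurcation network.* Let the root feed two branches of $h$ nodes each. Every $R$ is a union of two covers, and the set formed by the two branches has ratio $2$. So $\omega(V)=2$, and identical double integrators suffice for every $h$.

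Here $\mu=1$ and $\delta=h$. One node of sufficiently high order can replace the $h/2$ second-order nodes used in [7].

### D. Networks with matrix links

Matrix links include scalar links, so all the designs above remain valid. They can also succeed at lower orders. The next theorem accounts for this freedom up to a factor of two. Its first part concerns exactly the model used for Y-networks in [7].

**Theorem 5.** *Consider the system (1) with matrix links.*

1. *Let the nodes of $H$ be heterogeneous, of orders $r_i$, and let the others be unmodified. Let $\hat G$ be the corresponding lift of $G_H$, and $\hat T$ its set of first copies. The condition*
$$|\hat T\cap X|\le d(X)\quad\text{for all sets $X$ of state nodes of }\hat G$$
*is necessary for structural output controllability. It is sufficient once each $r_i$ is replaced by $2r_i-1$.*

2. *For $T\subseteq V$, let $\hat\omega$ be the least $r\ge1$ with $|T\cap R|\le r\,d^{(r)}(R)$ for all $R$. No common matrix $a$ of order below $\hat\omega$ makes $T$ structurally output controllable. Every common cyclic matrix of order $2\hat\omega$ does.*

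*Proof.* We first prove 1). Generically $c_i\ne0$, and a change of basis makes $y_i$ the first state of node $i$. The system is then a first-order network on $\hat G$ with targets $\hat T$. Necessity follows from the first part of Proposition 1, with the self-loop nodes regarded as heterogeneous.

For sufficiency, take the integrator network on $\hat G$ with order one on $\hat T$ and order two elsewhere. Grouping the copies of each node gives a system (1) with orders $2r_i-1$. Let $X$ be the set from Proposition 2, and $P$ a cover of maximum weight.

Every node outside $\hat T$ has a self-loop, so any cover can be enlarged to contain $X\setminus\hat T$. Hence $P$ also has maximum cardinality. Part (b) gives

$$|\hat T|-\rho(\hat T)\le|\hat T\cap X|-|P\cap\hat T|-|P\setminus\hat T|=|\hat T\cap X|-d(X)\le0.$$

We now prove 2). The first claim is Proposition 1. Put $r=\hat\omega$, and take the integrator network on $G^{(r)}$ with order $r+1$ on first copies and order one elsewhere. Grouping copies gives a system (1) with a common nilpotent matrix of order $2r$. By Lemma 2, it suffices to control the set $T^1$ of first copies of $T$.

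Let $q$ be one on first copies and zero elsewhere. By Proposition 2(a), it is enough to show that $|T^1\cap X|\le r\,d_q(X)$ for every $X$.

Among the sets containing all first copies in $X$, choose an inclusion-minimal minimizer $Y$ of $d_q$. Let $R$ be the set of nodes with a copy in $Y$. We claim that adding to $Y$ a missing copy of a node $i\in R$ does not increase $d_q$.

For copies of weight zero this is Lemma 1. Otherwise $i^1\notin Y$ and $i^l\in Y$ for some $l>1$. Minimality gives $d_q(Y-i^l)\ge d_q(Y)+1$. Let $q'$ be $q$ with the weight of $i^1$ set to zero. Exchanging $i^1$ and $i^l$ preserves the graph and $q'$, so submodularity yields

$$d_{q'}(Y+i^1)+d_q(Y-i^l)\le d_{q'}(Y)+d_{q'}(Y-i^l+i^1)=2d_q(Y).$$

Therefore $d_q(Y+i^1)\le d_{q'}(Y+i^1)+1\le d_q(Y)$, as claimed.

By submodularity, adding all missing copies at once does not increase $d_q$ either. Thus $d^{(r)}(R)\le d_q(Y)\le d_q(X)$, and

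$$|T^1\cap X|\le|T\cap R|\le r\,d^{(r)}(R)\le r\,d_q(X).$$

This proves 2). ∎

## V. Conclusion

For input-accessible networks with scalar links, under Assumption 1, the only obstruction to controlling all node outputs is a subnetwork whose covers carry fewer states than it has nodes. This criterion determines the least order of identical subsystems and, for unrestricted order, the least number of modified nodes. The same method gives the least order within one for arbitrary targets, and within a factor of two for matrix links.

We have not settled the borderline order $r=\omega(T)$ for general targets, which for $r=1$ is the problem of [4]. We also leave open an exact criterion for matrix links and the complexity of computing $S_r$ exactly.

## Appendix: Proof of Proposition 2

We treat the free parameters as indeterminates. This device, and the use of assignment duality to extract leading coefficients in Lemma 4, are standard in structural analysis; see [18].

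### A. A generic dependence among the outputs

Take $c_i=(1,\theta_{i1},\dots,\theta_{i,r_i-1})$. Node $i$ then has transfer function $1/D_i$, where

$$D_i(s)=\frac{s^{r_i}}{\varphi_i(s)},\qquad \varphi_i(s)=1+\theta_{i1}s+\dots+\theta_{i,r_i-1}s^{r_i-1}.$$

Let $F=\mathbb R(w,\theta)$ and $D=\operatorname{diag}(D_i)$. Let $W$ and $W_U$ contain the weights of the edges leaving $V$ and $U$, respectively. The transfer matrix of the network is $(D-W)^{-1}W_U$.

The vectors in $F^V$ that are supported on $T$ and annihilate this matrix from the left form a space of some dimension $k$. They are the dependences among the rows $T$ of the output controllability matrix over $F$. Hence $|T|-\rho(T)\le k$.

Choose a basis $\alpha^{(1)},\dots,\alpha^{(k)}$ and new indeterminates $t_1,\dots,t_k$. Put $\alpha=\sum_l t_l\alpha^{(l)}$ and $L=F(t_1,\dots,t_k)$. Then

$$L=\mathbb R(w,\theta,\alpha),\qquad \operatorname{trdeg}_{\mathbb R}L=|E|+\sum_{i\in V}(r_i-1)+k. \tag{5}$$

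Define $p^\top=\alpha^\top(D-W)^{-1}$, a strictly proper vector over $L(s)$. It satisfies

$$D_jp_j-\sum_{i\in V}w_{ij}p_i=\alpha_j\qquad(j\in V\cup U), \tag{6}$$

where $D_jp_j$ and $\alpha_j$ are read as zero for $j\in U$. The set required by Proposition 2 is

$$R=\{i\in V:p_i\ne0\}.$$

Letting $s\to\infty$ in (6) shows that $\alpha$ is supported on $T\cap R$.

**Lemma 3.** *Every $p_i$ lies in $s^{-1}L[s^{-1}]$.*

*Proof.* Suppose that $p$ has a pole $\lambda\ne0$ in an algebraic closure of $L$. Let $\zeta\ne0$ be the leading Laurent coefficient of $p$ at $\lambda$, and let $Z$ be its support. Multiplying (6) by $\varphi_j$ for $j\in V$ and comparing leading coefficients, we obtain

$$\lambda^{r_j}\zeta_j=\varphi_j(\lambda)\sum_{i\in Z}w_{ij}\zeta_i\quad(j\in V),\qquad 0=\sum_{i\in Z}w_{ij}\zeta_i\quad(j\in U). \tag{7}$$

For $j\in Z$ the left side is nonzero. So $\varphi_j(\lambda)\ne0$, and $j$ has an edge into $Z$.

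The equations for $j\in Z$ also show that $\lambda$ is a root of the monic polynomial

$$\det\big(\operatorname{diag}(s^{r_j})_{j\in Z}-W_{ZZ}\operatorname{diag}(\varphi_j)_{j\in Z}\big).$$

Its coefficients do not involve $\theta_j$ for $j\notin Z$. Hence $\varphi_j(\lambda)\ne0$ for $j\in V\setminus Z$ as well. Indeed, either $\varphi_j=1$, or vanishing would make $\theta_{j1}$ algebraic over the other parameters.

By input accessibility, some node outside $Z$ has an edge into $Z$. So at least $|Z|+1$ nodes have such an edge. For each of them choose one such edge, and solve its equation in (7) for the weight of that edge.

Equation $j$ involves only weights of edges leaving $j$. The chosen weights therefore lie in the field generated by the remaining parameters, by $\lambda$, and by $|Z|-1$ ratios of entries of $\zeta$. But adjoining $|Z|$ elements cannot raise the transcendence degree by $|Z|+1$. ∎

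### B. A vanishing lemma

Fix a cover $P$ of $R$, with its assignment $\pi:R\to V\cup U$. We write $\operatorname{ord}$ for the order of a rational function at $s=0$.

**Lemma 4.** *Let $\kappa$ be a field containing $\mathbb R(w)$. For $i\in R$, let $\bar D_i\in\kappa(s)$ be either zero or of the form $s^{r_i}(1+O(s))$, and assume the latter when $i\notin P$. Let $N$ be the square matrix with rows $R$, columns $\pi(R)$, and entries*

$$N_{ii}=\bar D_i-w_{ii},\qquad N_{ij}=-w_{ij}\quad(j\ne i).$$

*Suppose that $\bar p^\top N=\bar\alpha^\top$, where $\bar p_i\in s^{-1}\kappa[s^{-1}]$ and $\bar\alpha_j\in\kappa$. Then $\bar p=0$ in each of the following cases:*

*(a) $\bar\alpha=0$;*

*(b) $\bar\alpha_j=0$ for all $j\notin P$, and $\mathbf r(P)=d_{\mathbf r}(R)$.*

*Proof.* If $(j,i)$ is an edge, then $N_{ij}$ has order $0$ and leading coefficient $-w_{ij}$. Every other nonzero entry has $j=i$, order $r_i$ and leading coefficient $1$.

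The assignment $\pi$ is a transversal of $N$. Any transversal is an assignment of $R$, and its total order is $\mathbf r(R\setminus P')$, where $P'$ is the cover formed by the rows that use edges. Choose a transversal $\sigma$ of least total order. In case (b) we can and do take $\sigma=\pi$.

By assignment duality there are integers $e_i$ and $f_j$ with

$$\operatorname{ord}N_{ij}\ge f_j-e_i,\qquad\text{with equality when }j=\sigma(i).$$

Suppose $\bar p\ne0$, and let $m=\min_i(\operatorname{ord}\bar p_i-e_i)$. Let $\hat p_i$ be the coefficient of $s^{m+e_i}$ in $\bar p_i$. Let $\hat N_{ij}$ be the coefficient of $s^{f_j-e_i}$ in $N_{ij}$. The support $I$ of $\hat p$ is nonempty. Since $\bar p$ contains only negative powers of $s$, we have $m+e_i<0$ for $i\in I$.

The sum $\sum_{i\in I}\hat p_i\hat N_{ij}$ is the coefficient of $s^{m+f_j}$ in the constant $\bar\alpha_j$. We claim that it vanishes for $j=\sigma(i)$ with $i\in I$. In case (a) this is clear. In case (b) there are two possibilities.

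- If $i\notin P$, then $j=i$ and $\bar\alpha_j=0$.
- If $i\in P$, then $f_j=e_i$, so the exponent $m+f_j$ is negative.

Thus the square submatrix of $\hat N$ with rows $I$ and columns $\sigma(I)$ is singular.

On the other hand, its determinant is a signed sum of monomials in $w$, one for each transversal, and $\sigma$ supplies one. The monomials are distinct, because a monomial identifies the edges used and every other row $i$ must use column $i$. So the determinant is nonzero, a contradiction. ∎

### C. The dependence determines the zeros

Let $Q=T\cap R$ in case (a) of Proposition 2, and $Q=(T\cap R)\setminus P$ in case (b). Let $L_0\subseteq L$ be the field generated over $\mathbb R$ by all weights, the $\theta_i$ with $i\notin P$, and the $\alpha_j$ with $j\in Q$. We show that $L$ is algebraic over $L_0$.

We use the fact that the integral closure of a subring in a field is the intersection of the valuation rings of that field containing it [19, Corollary 5.22]. For the subfield $L_0$, this closure is the field $L_1$ of elements of $L$ algebraic over $L_0$.

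Let $\mathcal O\supseteq L_0$ be a valuation ring of $L$, with valuation $v$ and residue field $\kappa$. Then $L_0$ embeds in $\kappa$. Extend $v$ to $L(s)$ by the Gauss rule $v(\sum_l z_ls^l)=\min_l v(z_l)$. The residue field of this extension is $\kappa(s)$.

Since $\varphi_i(0)=1$, we have $v(\varphi_i)\le0$, and so $v(D_i)\ge0$. The residue $\bar D_i$ is zero if $v(\varphi_i)<0$, and equals $s^{r_i}(1+O(s))$ otherwise. The latter holds for $i\notin P$, because then $\varphi_i\in L_0[s]$.

By Lemma 3, $p$ has finitely many nonzero coefficients in powers of $s^{-1}$. Suppose that one of them is not in $\mathcal O$, and let $\beta$ be a coefficient of least valuation. Divide (6) by $\beta$. The left side has nonnegative valuation, so $\alpha_j/\beta\in\mathcal O$.

Taking residues in the equations with $j\in\pi(R)$ gives $\bar p^\top N=\bar\alpha^\top$, with $\bar p\ne0$. Since $v(\beta)<0$, we have $\bar\alpha_j=0$ whenever $\alpha_j\in L_0$. This covers all $j$ in case (a), and all $j\notin P$ in case (b). In either case Lemma 4 is contradicted.

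Hence all coefficients of $p$ lie in $\mathcal O$, and by (6) so do all $\alpha_j$. As $\mathcal O$ was arbitrary, they lie in $L_1$. For $j\in P$ we have $p_j\ne0$, and (6) gives

$$\varphi_j=\frac{s^{r_j}p_j}{\alpha_j+\sum_iw_{ij}p_i}\in L_1(s)\cap L[s]=L_1[s].$$

All generators in (5) therefore lie in $L_1$, so $L=L_1$. Comparing transcendence degrees,

$$|E|+\sum_{i\in V}(r_i-1)+k\le|E|+\sum_{i\in V\setminus P}(r_i-1)+|Q|.$$

Thus $|T|-\rho(T)\le k\le|Q|-\sum_{i\in P}(r_i-1)$, which proves both parts of Proposition 2. ∎
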